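\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ur}{ur}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Approximating low-rank tensors of any order\\ by quasi-polynomially many complex rank-one terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

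\begin{abstract}
The parallelizable method of Friedland, Li, Schonfeld and Bernal for compressed sensing of tensors avoids the NP-hard computation of tensor rank by using nested singular value decompositions. For a tensor of order $d$ and rank $k$, this produces up to $k^{d-1}$ rank-one terms. We show that the order can be removed from this bound once a relative error $\eps$ in the Frobenius norm is allowed. If all matrix unfoldings of a tensor have rank at most $k$, then $(2k)^{O(\log(2k/\eps))}$ complex rank-one terms suffice, whatever the order and the dimensions. No genericity, symmetry or conditioning is assumed. We give two randomized algorithms, which use exact arithmetic and accept a full array or a tensor train. The first finds such an approximation from noiseless data. The second accepts any tensor $\cY$ and returns $(2k/\eps)^{O(\log(2k/\eps))}$ complex terms whose error exceeds the optimal rank-$k$ error by at most $\eps\|\cY\|$. Both run in time polynomial in the input size and in the bound on the number of terms. For real data, real terms can be obtained at the cost of a factor $d+1$. The noiseless bound improves on $k^{d-1}$ when $k\ge2$ and $d$ exceeds a constant multiple of $\log(2k/\eps)$.
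\end{abstract}

\section{Introduction}

A tensor $\cT\in\C^{N_1\times\ldots\times N_d}$ has rank at most $k$ if it is a sum of $k$ terms of the form $a^{(1)}\otimes\ldots\otimes a^{(d)}$. Computing the rank is NP-hard \cite{Has}, and so is approximating it within a small constant factor \cite{Swe}. This difficulty arises in compressed sensing of tensors, where the observation is split into rank-one terms whose factors are then decoded separately. Multi-way compressed sensing \cite{MWCS} fits a low-rank model for this purpose. Friedland, Li, Schonfeld and Bernal \cite{FLSB} observed that a longer decomposition also works. Their method GTCS-P obtains one by applying the singular value decomposition (SVD) to one mode after another; see also \cite{BLW}. The number of terms satisfies
\begin{equation}\label{old}
K\le k^{d-1}.
\end{equation}
The bound is stated in \cite{FLSB} for $k$-sparse tensors, and the same argument applies to every tensor of rank at most $k$. The price of avoiding the rank is thus exponential in the order.

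We ask whether this price has to be paid. The question has an algorithmic side, which is how short a decomposition can be found efficiently in the worst case. It also has a structural side, which is how well the matrix ranks seen by the SVD control the tensor rank. Let $\ur(\cT)$, the \emph{unfolding rank}, be the largest rank of a matrix obtained from $\cT$ by dividing the modes into row modes and column modes. Then $\ur(\cT)\le\rank(\cT)$. We prove an approximate converse. If $\ur(\cT)\le k$, then $\cT$ is within distance $\eps\|\cT\|$, in the Frobenius norm, of a sum of
\begin{equation}\label{new}
K\le (2k)^{C\ln(2k/\eps)}
\end{equation}
complex rank-one terms, where $C$ is an absolute constant. The terms can be found in time polynomial in the input size and in the right side of Eq.~\eqref{new} (Theorem~\ref{noiseless}). For an arbitrary tensor $\cY$, we similarly find a sum $\hat\cY$ of at most $(2k/\eps)^{C\ln(2k/\eps)}$ complex rank-one terms with
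\begin{equation}\label{agnostic}
\|\cY-\hat\cY\|\le\inf_{\ur(\cT)\le k}\|\cY-\cT\|+\eps\|\cY\|
\end{equation}
(Theorem~\ref{noisy}). The input may be a tensor train. If its size, $k$ and $1/\eps$ are polynomial in $d$, both algorithms take time $d^{O(\log d)}$.

To our knowledge, earlier methods for arbitrary rank-$k$ tensors are exponential either in the order or in the rank. The bicriteria algorithm of \cite{SWZ} uses on the order of $(k/\eps)^{d-1}$ terms for fixed $d$. The algorithms of \cite{BCV,SWZ,PSV,BS} that return $k$ terms have running time bounds that are at least exponential in $k$. Faster methods are known under further assumptions, such as generic factors \cite{KMW}. Closest in spirit are the quasi-polynomial covers of Diakonikolas and Kane \cite{DK}, which apply to symmetric moment tensors with positive weights. Here the terms may cancel to any extent, and $\cT$ need not have a short decomposition to begin with. On the structural side, the relation between unfolding rank and exact rank is studied in \cite{RT} in the language of algebraic branching programs.

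The proof reduces the order of the tensor to $O(\log(2k/\eps))$ before the SVD is applied. We contract a random half of the modes with vectors, chosen with probability proportional to the \emph{fourth} power of the norm of the result. The result is then close to a combination of tensors that each differ from one rank-one tensor in logarithmically many modes. If the unfolding rank is small, a few such contractions capture almost all of $\cT$.

Several tools are borrowed. The exchange operators on two copies of a tensor come from the product test analyzed by Harrow and Montanaro \cite{HM}. Weakening correlations by measuring random modes appears in \cite{BH}, and a related random reweighting appears in \cite{BKS}. Expansions around a rank-one tensor are used in \cite{Ren,BBK}. We also use color coding \cite{AYZ}, Maurey's sampling argument \cite{Pis}, and greedy tensor approximation \cite{FKKV}.

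Our decompositions are approximate, and we do not improve Eq.~\eqref{old} for exact decompositions or for small $d$. The constants are large, and no claim of practical speed is made. Section~\ref{secloc} develops the reduction of the order. Section~\ref{secdec} applies it, first to noiseless and then to noisy data.

\section{Localization of Tensors}\label{secloc}

\subsection{Tensor Notation}

Let $[d]=\{1,\ldots,d\}$ and $H_i=\C^{N_i}$. For $I\subset[d]$, put $I^c=[d]\setminus I$ and $H_I=\bigotimes_{i\in I}H_i$, with $H_\emptyset=\C$. Inner products are linear in the second argument, and $\|\cdot\|$ is the Euclidean norm of a vector or tensor. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\preceq$ is the positive semidefinite order. An operator on some of the modes acts as the identity on the others. All projections are orthogonal.

\begin{definition}[Unfolding Rank]
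For $\cY\in H_{[d]}$ and $J\subset[d]$, the unfolding $Y_{(J)}$ is the matrix of entries of $\cY$ with rows indexed by the modes in $J$ and columns indexed by the other modes. We put
\[
\rho_J(\cY)=Y_{(J)}Y_{(J)}^*,\qquad \ur(\cY)=\max_{J\subset[d]}\rank Y_{(J)}.
\]
The same notation is used for tensors in $H_I$. The column space of $Y_{(\{i\})}$ is denoted by $R_i(\cY)$.
\end{definition}

Contracting a mode with a vector does not increase the unfolding rank. Also, $\ur(\phi\otimes\phi')\le\ur(\phi)\ur(\phi')$ for $\phi\in H_I$ and $\phi'\in H_{I^c}$.

\begin{definition}[Center and Degree]
A center on $I$ is a family $c=(c_i)_{i\in I}$ of unit vectors $c_i\in H_i$. Put $Q_i=1-c_ic_i^*$. The degree operator of $c$ is $\nu_c=\sum_{i\in I}Q_i$. Let $E_t$ be the projection on its eigenspace for the eigenvalue $t$, and let $E_{\le D}=E_0+\ldots+E_D$. For $\phi\in H_I$, put
\[
M_c(\phi)=\ip{\phi}{(5/4)^{\nu_c}\phi}.
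\]
\end{definition}

The degree counts the modes in which a tensor departs from $\bigotimes_i c_i$. By the spectral theorem,
\begin{equation}\label{tail}
\|\phi-E_{\le D}\phi\|^2\le\lambda^{-D}\ip{\phi}{\lambda^{\nu_c}\phi},\qquad\lambda>1.
\end{equation}

\begin{definition}[Tensor Train \cite{Ose}]
A tensor train of width $b$ is a representation $y_{j_1,\ldots,j_d}=B_1(j_1)\cdots B_d(j_d)$, where the $B_i(j)$ are matrices with at most $b$ rows and columns.
\end{definition}

Our algorithms receive a tensor train, and we put $n=d\cdot b\cdot\max_iN_i$. A full array can be converted to this form in time polynomial in its size \cite{Ose}. A list of $m$ nonzero entries gives a train of width $m$. We use exact arithmetic, and count an SVD, or a draw from an explicitly listed distribution, as polynomial in its size. The Appendix explains how each step below is performed on trains.

Throughout, $k\ge1$ is an integer, $0<\eps\le1$, and
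\begin{equation}\label{param}
\ell=\ln\frac{2k}{\eps},\qquad \tau=\frac{(\eps/4)^8}{3k^2},\qquad L=\frac8\tau.
\end{equation}
The constant $C$ and all implied constants are absolute. In particular, $1/\tau$ and $L$ are $e^{O(\ell)}$.

\subsection{Random Contractions}

Let $S_i$ exchange the two factors of $H_i\otimes H_i$, and let $A_i=(1-S_i)/2$ be the projection on the antisymmetric subspace. For $J\subset[d]$, put $S_J=\prod_{i\in J}S_i$. Expanding in coordinates gives
\begin{equation}\label{swap}
\ip{\cZ\otimes\cY}{S_J(\cZ\otimes\cY)}=\tr\big(\rho_J(\cZ)\rho_J(\cY)\big).
\end{equation}
For a unit tensor $\phi\in H_I$, define
\[
Z(\phi)=\Big\langle\phi\otimes\phi,\prod_{i\in I}(1+A_i)\,\phi\otimes\phi\Big\rangle.
\]
This number is at least $1$, and it equals $1$ if $\phi$ has rank one.

For each mode, fix a family $\Gamma_i$ of $O(N_i^2)$ vectors in $H_i$ such that
\begin{equation}\label{design}
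\sum_{g\in\Gamma_i}gg^*\otimes gg^*=1-A_i
\end{equation}
(see the Appendix). Let $\cY$ be a unit tensor and let $I\subset[d]$. For $g=\bigotimes_{i\in I^c}g_i$ with $g_i\in\Gamma_i$, let $\cY_g=(1\otimes g^*)\cY\in H_I$ be the contraction of $\cY$ with $g$.

\begin{definition}[Contraction Measure]
The measure $\mu_I$ of $\cY$ places the mass $\|\cY_g\|^4$ at the unit tensor $\cY_g/\|\cY_g\|$, for each choice of $(g_i)_{i\in I^c}$ with $\cY_g\ne0$.
\end{definition}

By Eq.~\eqref{design}, every operator $O$ on $H_I\otimes H_I$ satisfies
\begin{equation}\label{moment}
\int\ip{\phi\otimes\phi}{O\,\phi\otimes\phi}\,d\mu_I(\phi)
=\Big\langle\cY\otimes\cY,\;O\prod_{i\in I^c}(1-A_i)\,\cY\otimes\cY\Big\rangle.
\end{equation}
The product $\prod_{i\in I^c}(1-A_i)$ is the average of $S_J$ over $J\subset I^c$. Taking $O=1$ and using Eq.~\eqref{swap}, we see that the total mass $m_I$ of $\mu_I$ lies in $(0,1]$. A \emph{sample} from $\mu_I$ means a draw from $\mu_I/m_I$.

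Call $I$ \emph{good} for $\cY$ if $\int Z\,d\mu_I\le8$ and $\int Z\,d\mu_{I^c}\le8$.

\begin{lemma}\label{good}
For every unit tensor $\cY$, a uniformly random set $I\subset[d]$ is good with probability at least $3/4$.
\end{lemma}

\begin{proof}
We have
\[
2^{-d}\sum_{I\subset[d]}\ \prod_{i\in I}(1+A_i)\prod_{i\in I^c}(1-A_i)
=\prod_{i=1}^d\frac{(1+A_i)+(1-A_i)}2=1.
\]
Hence Eq.~\eqref{moment} gives $\E_I\int Z\,d\mu_I=1$. Apply Markov's inequality to $I$ and to $I^c$.
\end{proof}

The next lemma shows that the samples cannot miss a part of $\cY$ that correlates with a tensor of small unfolding rank.

\begin{lemma}\label{visible}
Let $\cY,\cT$ be unit tensors with $\ur(\cT)\le k$. For every $I\subset[d]$ and every projection $E$ on $H_I$, the measure $\mu_I$ of $\cY$ satisfies
\[
\int\|E\phi\|^2\,d\mu_I(\phi)\ge\frac{|\ip{\cT}{E\cY}|^4}{k}.
\]
\end{lemma}

\begin{proof}
Take $O=E\otimes1$ in Eq.~\eqref{moment}. This projection commutes with $S_J$ for $J\subset I^c$. By Eq.~\eqref{swap}, the integral is therefore the average of $\tr(\rho_J(E\cY)\rho_J(\cY))$ over $J\subset I^c$. Since $E$ acts on modes outside $J$,
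\[
\rho_J(\cY)=\rho_J(E\cY)+\rho_J((1-E)\cY)\succeq\rho_J(E\cY).
\]
So each term of the average is at least $\|\rho_J(E\cY)\|_F^2$. Let $P$ be the projection on the column space of $T_{(J)}$, which has dimension at most $k$. Then
\[
|\ip{\cT}{E\cY}|^2\le\|PE\cY\|^2=\tr\big(P\rho_J(E\cY)\big)\le\sqrt k\,\|\rho_J(E\cY)\|_F.
\]
Squaring proves the lemma.
\end{proof}

\subsection{Splitting into Localized Tensors}

The \emph{principal center} of a unit tensor $\phi\in H_I$ is obtained by choosing, for each $i\in I$, a unit eigenvector $c_i$ of $\rho_{\{i\}}(\phi)$ for its largest eigenvalue.

\begin{lemma}\label{local}
If $c$ is the principal center of a unit tensor $\phi$, then $M_c(\phi)\le Z(\phi)^3$.
\end{lemma}

\begin{proof}
We first show that, on $H_i\otimes H_i$,
\begin{equation}\label{onemode}
(5/4)^{Q_i}\otimes2^{-Q_i}\preceq1+A_i.
\end{equation}
Both sides preserve the following three subspaces, whose orthogonal sum is $H_i\otimes H_i$. On the line through $c_i\otimes c_i$, both sides equal $1$. On $c_i^\perp\otimes c_i^\perp$, the left side equals $5/8$ and the right side is at least $1$. On $(c_i^\perp\otimes c_i)\oplus(c_i\otimes c_i^\perp)$, the right side minus the left side is the block matrix
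\[
\begin{pmatrix}3/2&-1/2\\-1/2&3/2\end{pmatrix}-\begin{pmatrix}5/4&0\\0&1/2\end{pmatrix}
=\begin{pmatrix}1/4&-1/2\\-1/2&1\end{pmatrix}\succeq0.
\]
This proves Eq.~\eqref{onemode}. Inequalities between positive semidefinite operators are preserved by tensor products. Taking the product over $i\in I$ and evaluating at $\phi\otimes\phi$ yields
\begin{equation}\label{twofactors}
M_c(\phi)\,\ip{\phi}{2^{-\nu_c}\phi}\le Z(\phi).
\end{equation}

Put $\rho_i=\rho_{\{i\}}(\phi)$ and $\bar\nu=\ip{\phi}{\nu_c\phi}$. By Eq.~\eqref{swap},
\[
\ip{\phi\otimes\phi}{A_i\,\phi\otimes\phi}=\frac{1-\tr\rho_i^2}2\ge\frac{1-\|\rho_i\|_2}2=\frac{\ip{\phi}{Q_i\phi}}2.
\]
Since $\prod_i(1+A_i)=2^{\sum_iA_i}$, Jensen's inequality gives $Z(\phi)\ge2^{\bar\nu/2}$. It also gives $\ip{\phi}{2^{-\nu_c}\phi}\ge2^{-\bar\nu}\ge Z(\phi)^{-2}$. Substitute this in Eq.~\eqref{twofactors}.
\end{proof}

Together, the three lemmas split a tensor of small unfolding rank into pieces that are concentrated in degrees $O(\ell)$.

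\begin{theorem}[Localization]\label{split}
Let $\|\cT\|=1$ and $\ur(\cT)\le k$. Then there are $e^{O(\ell)}$ unit tensors $\Phi_a$, centers $c^a$ on $[d]$ and complex numbers $\alpha_a$ such that
\begin{equation}\label{spliteq}
\Big\|\cT-\sum_a\alpha_a\Phi_a\Big\|\le\frac\eps2,\qquad
\sum_a|\alpha_a|\le\frac1\tau,\qquad
\ur(\Phi_a)\le k^2,\qquad
M_{c^a}(\Phi_a)\le L^6.
\end{equation}
They can be found with probability at least $5/8$ in time $\poly(n,k/\eps)$.
\end{theorem}

\begin{proof}
Choose $I$ uniformly at random, and suppose that it is good for $\cT$. Draw $q=\lceil16/\tau^2\rceil$ independent samples from the measure $\mu_I$ of $\cT$. Keep the samples $\phi_u$ with $Z(\phi_u)\le L$, and let $F$ be the matrix with columns $\sqrt{m_I/q}\,\phi_u$. Then $FF^*$ is an average of $q$ independent matrices of Frobenius norm at most $1$, each with mean
\[
\sigma=\int_{Z\le L}\phi\phi^*\,d\mu_I(\phi).
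\]
Hence $\E\|FF^*-\sigma\|_F^2\le1/q$, and $\|FF^*-\sigma\|_F\le\tau$ with probability at least $15/16$. Suppose that this holds.

Let $P$ be the projection on the span of the eigenvectors of $FF^*$ with eigenvalues at least $\tau$. All samples lie in the column space $W$ of $T_{(I)}$, so the range of $P$ lies in $W$. Let $E$ be the projection on its orthogonal complement in $W$. Then $\rank E\le k$ and $E\cT=(1-P)\cT$. Since $I$ is good, $\mu_I\{Z>L\}\le8/L=\tau$. Lemma~\ref{visible}, with $\cY=\cT$, gives
\[
\frac{\|E\cT\|^8}{k}\le\tr(E\sigma)+\tau\le\tr(EFF^*)+\sqrt k\,\tau+\tau\le3k\tau.
\]
By Eq.~\eqref{param}, $\|(1-P)\cT\|\le\eps/4$.

Put $G=h(F^*F)F^*$, where $h(x)=1/x$ for $x\ge\tau$ and $h(x)=0$ otherwise. Then $P=FG$ and $\|G\|_2\le\tau^{-1/2}$. Repeat the construction on $I^c$ to obtain $\phi'_v$, $F'$, $P'$ and $G'$. We have $\|\cT-(P\otimes P')\cT\|\le\eps/2$, and
\[
(P\otimes P')\cT=(F\otimes F')z=\sum_{u,v}\alpha_{uv}\,\phi_u\otimes\phi'_v,
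\]
where $z=(G\otimes G')\cT$ and $\alpha_{uv}=\sqrt{m_Im_{I^c}}\,z_{uv}/q$. The vector $z$ has at most $q^2$ entries, and $\|z\|\le1/\tau$. Therefore $\sum|\alpha_{uv}|\le1/\tau$.

For $a=(u,v)$, put $\Phi_a=\phi_u\otimes\phi'_v$, and let $c^a$ consist of the principal centers of the two factors. Each factor is a multiple of a contraction of $\cT$, so $\ur(\Phi_a)\le k^2$. Lemma~\ref{local} gives $M_{c^a}(\Phi_a)\le L^3\cdot L^3$. The total failure probability is at most $1/4+2/16=3/8$.
\end{proof}

\subsection{Reduction of the Order}\label{seccolor}

Fix a center $c$ on $[d]$, an integer $t\ge1$ and a coloring $\chi:[d]\to[t]$. Let $I_j=\chi^{-1}(j)$. Let $V_j\subset H_{I_j}$ be the eigenspace of $\sum_{i\in I_j}Q_i$ for the eigenvalue $1$; it may be zero. Let $C_\chi$ be the projection on $V_1\otimes\ldots\otimes V_t$. We regard the elements of this space as tensors of order $t$.

\begin{lemma}\label{color}
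The following statements hold.
\begin{enumerate}
\item[(a)] If $\chi$ is uniformly random, then $\E C_\chi=(t!/t^t)E_t$. Here $t!/t^t\ge e^{-t}$.
\item[(b)] For every $\Phi\in H_{[d]}$, each of the $t$ single-mode unfoldings of $C_\chi\Phi$ has rank at most $\ur(\Phi)$.
\item[(c)] For every unit vector $w\in V_j$ there are rank-one tensors $s_w(\omega)\in H_{I_j}$, indexed by the $(d+1)$-st roots of unity, such that
\[
w=\frac1{d+1}\sum_\omega\bar\omega\,s_w(\omega),\qquad1\le\|s_w(\omega)\|\le\sqrt e.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The projection $E_t$ is the sum of $\prod_{i\in J}Q_i\prod_{i\notin J}(1-Q_i)$ over all $J$ with $|J|=t$. The projection $C_\chi$ is the same sum over the sets $J$ that contain exactly one element of each color. A fixed $t$-element set has this property with probability $t!/t^t$. This proves (a).

The operator $C_\chi$ is the tensor product of an operator on $H_{I_j}$ and an operator on $H_{I_j^c}$. It therefore cannot increase the rank of the unfolding along $I_j$, which proves (b).

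For (c), write $w=\sum_{i\in I_j}v_i\otimes\bigotimes_{i'\in I_j\setminus\{i\}}c_{i'}$, where $v_i\perp c_i$ and $\sum_i\|v_i\|^2=1$. Put
\[
s_w(z)=\bigotimes_{i\in I_j}(c_i+zv_i).
\]
This is a polynomial in $z$ of degree at most $d$ whose linear coefficient is $w$, and the stated average extracts that coefficient. For $|z|=1$, we have $\|s_w(z)\|^2=\prod_i(1+\|v_i\|^2)\in[1,e]$.
\end{proof}

\section{Decomposition of Tensors}\label{secdec}

\subsection{Noiseless Decomposition}

\subsubsection{Parallelizable Decomposition}

After localization, the first algorithm draws its rank-one terms independently of one another.

\begin{theorem}[Parallelizable decomposition]\label{noiseless}
Let $\cT\in\C^{N_1\times\ldots\times N_d}$ satisfy $\ur(\cT)\le k$. Then there are complex tensors $\cS_1,\ldots,\cS_K$ of rank at most one such that
\begin{equation}\label{main}
\Big\|\cT-\sum_{p=1}^K\cS_p\Big\|\le\eps\|\cT\|,\qquad
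K\le(2k)^{C\ell},\qquad
\sum_{p=1}^K\|\cS_p\|\le(2k)^{C\ell}\|\cT\|.
\end{equation}
They can be found with probability at least $1/2$ in time $\poly(n)\,(2k)^{C\ell}$.
\end{theorem}

\begin{proof}
Assume that $\|\cT\|=1$, and apply Theorem~\ref{split}. Let $E^a_t$ be the degree projections of the center $c^a$. Let $D$ be the least integer with $(4/5)^{D/2}L^3/\tau\le\eps/4$, so that $D=O(\ell)$. By Eqs.~\eqref{tail} and \eqref{spliteq}, the tensor
\[
\cT'=\sum_a\alpha_a\sum_{t=0}^DE^a_t\Phi_a
\]
satisfies $\|\cT-\cT'\|\le3\eps/4$.

For each $a$ and $t$ we construct a random tensor $\xi_{a,t}$ of rank at most one with
\begin{equation}\label{unbiased}
\E\,\xi_{a,t}=E^a_t\Phi_a,\qquad\|\xi_{a,t}\|\le(5k)^t.
\end{equation}
For $t=0$, take $E^a_0\Phi_a$ itself. For $t\ge1$, draw a uniform coloring $\chi$ and form $C_\chi\Phi_a$ with respect to $c^a$. If this tensor vanishes, put $\xi_{a,t}=0$. Otherwise use the SVD to choose orthonormal bases of its $t$ mode spaces. By Lemma~\ref{color}(b), each basis has at most $k^2$ elements. Expansion in these bases gives
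\[
C_\chi\Phi_a=\sum_u x_u\,w_{u,1}\otimes\ldots\otimes w_{u,t},
\]
with at most $k^{2t}$ orthonormal terms. Hence $\|x\|_1=\sum_u|x_u|\le k^t$. Draw $u$ with probability $|x_u|/\|x\|_1$, and draw independent uniform $(d+1)$-st roots of unity $\omega_1,\ldots,\omega_t$. Put
\[
\xi_{a,t}=\frac{t^t}{t!}\,\|x\|_1\,\frac{x_u}{|x_u|}\,\bigotimes_{j=1}^t\bar\omega_j\,s_{w_{u,j}}(\omega_j).
\]
This tensor has rank one in the original $d$ modes. By Lemma~\ref{color}(c) and (a), the mean of $\xi_{a,t}$ is $E^a_t\Phi_a$. Its norm is at most $e^tk^te^{t/2}\le(5k)^t$. This proves Eq.~\eqref{unbiased}.

Now draw $a$ with probability $|\alpha_a|/\|\alpha\|_1$, draw $t$ uniformly from $\{0,\ldots,D\}$, and put
\[
\xi=(D+1)\,\|\alpha\|_1\,\frac{\alpha_a}{|\alpha_a|}\,\xi_{a,t}.
\]
Then $\E\,\xi=\cT'$ and $\|\xi\|\le B$, where $B=(D+1)(5k)^D/\tau=(2k)^{O(\ell)}$. Let $K=\lceil128B^2/\eps^2\rceil$, and let $\cS_1,\ldots,\cS_K$ be independent copies of $\xi/K$. Their norms sum to at most $B$, and
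\[
\E\Big\|\cT'-\sum_p\cS_p\Big\|^2\le\frac{B^2}K\le\frac{\eps^2}{128}.
\]
So this distance exceeds $\eps/4$ with probability at most $1/8$. Including the failure probability of Theorem~\ref{split}, Eq.~\eqref{main} holds with probability at least $1/2$. Each draw takes time $\poly(n,2^D)\,k^{2D}$.
\end{proof}

The error can be computed, so the procedure can be repeated until it succeeds. Replacing $H_i$ by $R_i(\cT)$ at the start ensures that all mode-$i$ factors lie in $R_i(\cT)$.

If $\cT$ is real, taking real parts does not increase the error. For real vectors $a_i,b_i$, the polynomial $z\mapsto\bigotimes_i(a_i+zb_i)$ has degree at most $d$. By interpolation, the real part of its value at $z=\sqrt{-1}$ is a real combination of its values at $z=0,\ldots,d$. We therefore obtain $(d+1)K$ real rank-one terms with the same error bound. The bound on the sum of the norms is not retained in this conversion.

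\subsubsection{Application to Compressed Sensing}

A real matrix $U$ has the null space property NSP$_s$ if $\|w_J\|_1<\|w_{J^c}\|_1$ for all nonzero $w\in\ker U$ and all $J$ with $|J|\le s$. In that case every $s$-sparse vector $x$ is the unique minimizer of $\|z\|_1$ subject to $Uz=Ux$ \cite[Lemma 1]{FLSB}.

\begin{corollary}\label{cs}
Let $\cX$ be a real tensor with $\ur(\cX)\le k$. For $i\in[d]$, suppose that all vectors in $R_i(\cX)$ are $s$-sparse and that $U_i\in\R^{m_i\times N_i}$ satisfies NSP$_s$. Suppose that the $U_i$ and a real tensor train for $\cY=(U_1\otimes\ldots\otimes U_d)\cX$ are given. After solving at most $dk$ problems of $\ell_1$ minimization, one can find, with probability at least $1/2$, a sum $\hat\cX$ of at most $(d+1)(2k)^{C\ell}$ real rank-one terms with $s$-sparse factors such that $\|\cX-\hat\cX\|\le\eps\|\cX\|$. The remaining time is polynomial in the input size and in $(2k)^{\ell}$.
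\end{corollary}

\begin{proof}
Each $U_i$ is injective on $R_i(\cX)$, so $R_i(\cY)=U_iR_i(\cX)$. Decoding a real basis of $R_i(\cY)$, which has at most $k$ elements, determines the inverse map $R_i(\cY)\to R_i(\cX)$. Applying these maps to $\cY$ gives a tensor train for $\cX$. Now apply Theorem~\ref{noiseless} and the two remarks after it.
\end{proof}

The tensor $\cX$ may have $s^d$ nonzero entries, so listing its entries would not in general give a short decomposition.

\subsection{Decomposition in the Presence of Noise}

A noisy tensor need not have any unfolding of small rank. We therefore use Theorem~\ref{split} only in the analysis, and locate one of its centers approximately from the noisy data. For two centers $c,c'$ on the same set of modes, put
\[
\Delta(c,c')=\sum_i\big(1-|\ip{c_i}{c'_i}|^2\big).
\]

\begin{lemma}\label{centers}
With $\Delta=\Delta(c,c')$,
\[
2^{-\nu_{c'}}\preceq e^{-\Delta/10}(5/4)^{\nu_c},\qquad
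(9/8)^{\nu_c}\preceq e^{\Delta/4}(5/4)^{\nu_{c'}}.
\]
\end{lemma}

\begin{proof}
By taking tensor products, it suffices to treat one mode. For a unit vector $x$, put $u=1-|\ip{c}{x}|^2$ and $u'=1-|\ip{c'}{x}|^2$. For unit vectors $a,b$ we have $\|aa^*-bb^*\|_F^2=2(1-|\ip ab|^2)$. The triangle inequality thus gives $\Delta\le2u+2u'$ and $u\le2\Delta+2u'$. Since $e^{u/5}\le1+u/4$ on $[0,1]$,
\[
1-\frac{u'}2\le e^{-u'/5}\le e^{-\Delta/10}e^{u/5}\le e^{-\Delta/10}\Big(1+\frac u4\Big),
\]
and
\[
1+\frac u8\le1+\frac\Delta4+\frac{u'}4\le e^{\Delta/4}\Big(1+\frac{u'}4\Big).
\]
These are the two claimed inequalities, evaluated at $x$.
\end{proof}

\subsubsection{Finding One Rank-One Term}

\begin{theorem}[Rank-one correlation]\label{rankone}
There is an explicit number $\eta=\eta(k,\eps)\ge e^{-C\ell^2}$ with the following property. Let $\cY$ be a unit tensor, and suppose that $|\ip\cT\cY|\ge\eps$ for some unit tensor $\cT$ with $\ur(\cT)\le k$. Given $\cY$, $k$ and $\eps$, one can find, with probability at least $1/2$ and in time $\poly(n,k/\eps)$, a complex unit rank-one tensor $\cS$ with $|\ip\cS\cY|\ge\eta$.
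\end{theorem}

\begin{proof}
Put $\gamma=\eps\tau/2$ and $\beta=\gamma^4/(48k^2)$. Let $D_1$ be the least integer with $(4/5)^{D_1}L^6\le\gamma^2/4$, and put $\Delta_0=10\ln(2^{D_1}8^3\beta^{-4})$. Let $D$ be the least integer with $(8/9)^De^{\Delta_0/2}L^6\le\gamma^2/4$. Finally, put
\[
\zeta=\frac{e^{-D}\gamma}{4(D+1)},\qquad r=\Big\lceil\Big(\frac{2Dk}\zeta\Big)^2\Big\rceil,\qquad\eta=\frac\zeta3\,(er)^{-D/2}.
\]
The numbers $D_1,\Delta_0,D$ are $O(\ell)$, and $1/\gamma,1/\beta,1/\zeta,r$ are $e^{O(\ell)}$. Hence $\eta=e^{-O(\ell^2)}$.

Apply Theorem~\ref{split} to $\cT$. Since $\sum_a|\alpha_a||\ip{\Phi_a}\cY|\ge\eps/2$, there are a unit tensor $\Phi$ and a center $c'$ with
\begin{equation}\label{hidden}
|\ip\Phi\cY|\ge\gamma,\qquad\ur(\Phi)\le k^2,\qquad M_{c'}(\Phi)\le L^6.
\end{equation}
Neither is known to the algorithm. We describe one trial, in four steps.

\emph{Step 1: the center.} Choose $I$ uniformly at random. Draw independent samples from the measures $\mu_I$ and $\mu_{I^c}$ of $\cY$, one from each. Let $c$ consist of their principal centers.

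Suppose that $I$ is good for $\cY$. Write $c_I,c'_I$ for the restrictions of the centers to $I$. Let $E$ be the projection on the part of $H_I$ of degree at most $D_1$ with respect to $c'_I$. The operator $\nu_{c'_I}$ commutes with $\nu_{c'}$ and is bounded by it. Hence Eqs.~\eqref{tail} and \eqref{hidden} give $\|(1-E)\Phi\|\le\gamma/2$, and so $|\ip\Phi{E\cY}|\ge\gamma/2$. By Lemma~\ref{visible},
\[
\int\|E\phi\|^2\,d\mu_I(\phi)\ge\frac{\gamma^4}{16k^2}=3\beta.
\]
Since $m_I\le1$, the set where $\|E\phi\|^2\ge\beta$ has mass at least $2\beta$. The set where $Z(\phi)>8/\beta$ has mass at most $\beta$. Thus, with probability at least $\beta$, the sample satisfies both $\|E\phi\|^2\ge\beta$ and $Z(\phi)\le8/\beta$. In that case Lemmas~\ref{centers} and \ref{local} give
\[
\beta\,2^{-D_1}\le\ip\phi{2^{-\nu_{c'_I}}\phi}\le e^{-\Delta(c_I,c'_I)/10}(8/\beta)^3,
\]
that is, $\Delta(c_I,c'_I)\le\Delta_0$. The same argument applies to $I^c$. Consequently $\Delta(c,c')\le2\Delta_0$ with probability at least $3\beta^2/4$. Assume this from now on.

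\emph{Step 2: the degree and the coloring.} Degrees now refer to $c$. By Lemma~\ref{centers}, $\ip\Phi{(9/8)^{\nu_c}\Phi}\le e^{\Delta_0/2}L^6$. By Eq.~\eqref{tail}, $\|\Phi-E_{\le D}\Phi\|\le\gamma/2$, so $|\ip\Phi{E_{\le D}\cY}|\ge\gamma/2$. Choose $t$ uniformly from $\{0,\ldots,D\}$. With probability at least $1/(D+1)$,
\[
|\ip\Phi{E_t\cY}|\ge\frac\gamma{2(D+1)}.
\]
Assume this. If $t=0$, the trial returns $\bigotimes_ic_i$, whose correlation with $\cY$ is $\|E_0\cY\|\ge\eta$.

If $t\ge1$, choose a uniform coloring $\chi:[d]\to[t]$. Put $\cY'=C_\chi\cY$ and $\Phi'=C_\chi\Phi$, and abandon the trial if $\cY'=0$. The variable $|\ip{\Phi'}{\cY'}|$ lies in $[0,1]$, and by Lemma~\ref{color}(a) its mean is at least $2\zeta$. So it is at least $\zeta$ with probability at least $\zeta$. Assume this as well.

\emph{Step 3: a term of order $t$.} For $j\in[t]$, take the $r_j=\min(r,\dim V_j)$ leading left singular vectors of the $j$-th unfolding of $\cY'$, completed to an orthonormal family in $V_j$ if necessary. Let $P_j$ be the projection on their span. The $j$-th unfolding of $(1-P_j)\cY'$ has spectral norm at most $r^{-1/2}$. The $j$-th unfolding of $P_1\cdots P_{j-1}\Phi'$ has rank at most $k^2$ and Frobenius norm at most $1$, so its singular values sum to at most $k$. Therefore
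\[
|\ip{\Phi'}{\cY'-P_1\cdots P_t\cY'}|\le\sum_{j=1}^t|\ip{P_1\cdots P_{j-1}\Phi'}{(1-P_j)\cY'}|\le\frac{tk}{\sqrt r}\le\frac\zeta2.
\]
It follows that $\|P_1\cdots P_t\cY'\|\ge\zeta/2$.

Let $w_j$ be the sum of the $r_j$ chosen vectors with independent uniform signs, divided by $\sqrt{r_j}$. Put
\[
X=|\ip{w_1\otimes\ldots\otimes w_t}{\cY}|^2=|\ip{w_1\otimes\ldots\otimes w_t}{P_1\cdots P_t\cY'}|^2.
\]
For vectors $x_u$ in a Hilbert space, expanding the powers gives
\[
\E\Big\|\sum_u\pm x_u\Big\|^2=\sum_u\|x_u\|^2,\qquad
\E\Big\|\sum_u\pm x_u\Big\|^4\le3\Big(\sum_u\|x_u\|^2\Big)^2.
\]
Applying this to one mode at a time yields $\E X\ge\zeta^2r^{-t}/4$ and $\E X^2\le3^t(\E X)^2$. By the Paley--Zygmund inequality, $X\ge\E X/2$ with probability at least $3^{-t}/4$. In that case $\sqrt X\ge\zeta r^{-D/2}/3$.

\emph{Step 4: a term of order $d$.} For $j=1,\ldots,t$ in turn, replace $w_j$ by the tensor $s_{w_j}(\omega)$ that maximizes the modulus of the inner product with $\cY$. By Lemma~\ref{color}(c), this modulus never decreases. The final tensor has rank one and norm at most $e^{D/2}$. After normalization, its correlation with $\cY$ is at least $\eta$.

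A trial takes time $\poly(n,2^D)=\poly(n,k/\eps)$. It succeeds with probability at least
\[
\frac{3\beta^2}4\cdot\frac1{D+1}\cdot\zeta\cdot\frac{3^{-D}}4=e^{-O(\ell)}.
\]
Perform $e^{O(\ell)}$ independent trials, and return the best tensor found.
\end{proof}

The case $k=1$ concerns best rank-one approximation. If the optimal correlation is at least $\eps$, we find correlation $e^{-O(\ln^2(2/\eps))}$ in time polynomial in $n$ and $1/\eps$, for every order. In the related setting of quantum states on $d$ qubits, the algorithm of \cite{BBK} comes within an additive error $\eps$ of the optimum, in time $d^{\poly(1/\eps)}$.

\subsubsection{Serial Decomposition}

The second algorithm applies Theorem~\ref{rankone} repeatedly to the residual.

\begin{theorem}[Serial decomposition in the presence of noise]\label{noisy}
Let $\cY\in\C^{N_1\times\ldots\times N_d}$ be arbitrary. With probability at least $9/10$, and in time $\poly(n)\,e^{C\ell^2}$, one can find a sum $\hat\cY$ of at most $e^{C\ell^2}=(2k/\eps)^{C\ln(2k/\eps)}$ complex rank-one tensors such that
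\[
\|\cY-\hat\cY\|\le\|\cY-\cT\|+\eps\|\cY\|\qquad\text{for every $\cT$ with $\ur(\cT)\le k$.}
\]
\end{theorem}

\begin{proof}
Let $\eta$ be as in Theorem~\ref{rankone}, and put $K=\lceil2\eta^{-2}\ln(2/\eps)\rceil$. Maintain a list of rank-one tensors, initially empty. Let $\hat\cY$ be the projection of $\cY$ on their span, and let $\cR=\cY-\hat\cY$. If $\|\cR\|\le\eps\|\cY\|$, stop. Otherwise run the algorithm of Theorem~\ref{rankone} on $\cR/\|\cR\|$, repeating it $\lceil\log_2(10K)\rceil$ times. If it finds a tensor with correlation at least $\eta$, add that tensor to the list and continue. If it does not, stop.

Each addition multiplies $\|\cR\|^2$ by at most $1-\eta^2$. Hence there are at most $K$ rounds. The residual is a train of width at most $b+K$, which gives the time bound.

Under the first stopping rule the conclusion is immediate. In any round in which the hypothesis of Theorem~\ref{rankone} holds, the second rule is triggered with probability at most $1/(10K)$. So, outside an event of probability $1/10$, stopping by the second rule implies
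\[
|\ip\cR\cT|\le\eps\|\cR\|\|\cT\|\qquad\text{whenever }\ur(\cT)\le k.
\]
It suffices to treat $\|\cT\|\le\|\cY\|$, since $\cT$ may be replaced by the projection of $\cY$ on the span of $\cT$. As $\cR\perp\hat\cY$,
\[
\|\cR\|^2=\ip\cR{\cY-\cT}+\ip\cR\cT\le\|\cR\|\,\|\cY-\cT\|+\eps\|\cR\|\,\|\cY\|.
\]
Dividing by $\|\cR\|$ finishes the proof.
\end{proof}

In particular, if $\cY=\cT+\mathcal E$ and $\rank(\cT)\le k$, then $\|\hat\cY-\cT\|\le2\|\mathcal E\|+\eps\|\cY\|$. The noise is arbitrary, and its coefficient does not depend on $d$. For real $\cY$, the conversion described after Theorem~\ref{noiseless} again gives real terms at the cost of a factor $d+1$.

\subsection{Compressibility and Its Limits}

For $\cY\ne0$ and $\theta\ge0$, let $\rank_\theta(\cY)$ and $\ur_\theta(\cY)$ be the least complex rank and the least unfolding rank of a tensor within distance $\theta\|\cY\|$ of $\cY$. Let $\|\cY\|_\sigma$ be the maximum of $|\ip\cS\cY|$ over complex unit rank-one tensors $\cS$.

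\begin{corollary}\label{equiv}
Let $0\le\theta<1$ and $k=\ur_\theta(\cY)$. Then
\[
k\le\rank_\theta(\cY),\qquad\rank_{\theta+\eps}(\cY)\le(2k)^{C\ln(2k/\eps)}.
\]
Moreover, for any $k\ge1$, every tensor $\cT$ with $\ur(\cT)\le k$ satisfies
\begin{equation}\label{spectral}
\|\cT\|_\sigma\ge e^{-C\ln^2(2k)}\|\cT\|.
\end{equation}
\end{corollary}

\begin{proof}
The first inequality follows from $\ur\le\rank$. For the second, choose $\cT$ attaining $\ur_\theta(\cY)$. As above, we may assume $\|\cT\|\le\|\cY\|$. Apply Theorem~\ref{noiseless} to $\cT$. For Eq.~\eqref{spectral}, apply that theorem with $\eps=1/2$ to obtain
\[
\tfrac12\|\cT\|^2\le\Big|\Big\langle\sum_p\cS_p,\cT\Big\rangle\Big|\le\|\cT\|_\sigma\sum_p\|\cS_p\|,
\]
and use the last bound in Eq.~\eqref{main}.
\end{proof}

In the language of quantum information, Eq.~\eqref{spectral} bounds multipartite entanglement by bipartite entanglement. A pure state with Schmidt rank at most $k$ across every bipartition has geometric entanglement $-\ln\|\cT\|_\sigma^2=O(\ln^2(2k))$, for any number of parties of any dimensions.

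Three examples show the limits of these statements.

First, a train of small width is not sufficient. The tensor product of $d/2$ identity matrices of size $2\times2$ is a train of width $2$. One of its unfoldings is the identity matrix of size $2^{d/2}$, so relative error $\eps$ requires at least $(1-\eps^2)2^{d/2}$ terms.

Second, Eq.~\eqref{spectral} needs complex factors. The real part of $(1,\sqrt{-1})^{\otimes d}$ has unfolding rank at most $2$ and norm $2^{(d-1)/2}$. Its inner product with a real unit rank-one tensor has modulus at most $1$.

Third, the factor in Eq.~\eqref{spectral} cannot be an inverse polynomial in $k$. The determinant tensor in $(\C^d)^{\otimes d}$ has unfolding rank $k=\binom d{\lfloor d/2\rfloor}$ and norm $\sqrt{d!}$. Its spectral norm is $1$ by Hadamard's inequality. The ratio of the two norms is $k^{-\Theta(\ln\ln k)}$. By the proof of Corollary~\ref{equiv}, the bound on $\sum_p\|\cS_p\|$ in Theorem~\ref{noiseless} cannot be polynomial either. This example does not exclude a polynomial bound on the number of terms.

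\section{Conclusion}

Nested SVDs decompose a rank-$k$ tensor without computing its rank, but may use $k^{d-1}$ terms. We have shown that, for approximation to relative error $\eps$ by complex terms, the exponent can be replaced by $O(\log(2k/\eps))$. Only the ranks of the matrix unfoldings enter the argument, so these ranks control the approximate tensor rank up to a quasi-polynomial function that is independent of the order and the dimensions. A parallelizable algorithm finds the approximation from noiseless data. A serial algorithm handles arbitrary noise with a quasi-polynomial number of terms in $k/\eps$. We do not know whether a quasi-polynomial bound in $k$ and $d$ holds for exact decomposition, or whether polynomially many terms suffice for a fixed error.

\section*{Appendix}

\paragraph{The families $\Gamma_i$.}
We use mutually unbiased bases \cite{KR}. Choose an odd prime $p\ge N_i$ with $p=O(N_i)$. In $\C^p$, take the standard basis together with the $p^2$ vectors
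\[
g_{u,v}(x)=p^{-1/2}\exp\big(2\pi\sqrt{-1}\,(ux^2+vx)/p\big),\qquad u,v,x\in\mathbb Z/p\mathbb Z.
\]
The sum over $u,v$ of $g_{u,v}(x)g_{u,v}(y)\overline{g_{u,v}(x')g_{u,v}(y')}$ is $1$ if $x+y=x'+y'$ and $x^2+y^2=x'^2+y'^2$, and is $0$ otherwise. The two equations say that $\{x,y\}=\{x',y'\}$ as multisets. The standard basis contributes a further $1$ when all four indices agree. The total is $\delta_{xx'}\delta_{yy'}+\delta_{xy'}\delta_{yx'}$. Keep the first $N_i$ coordinates of each vector and multiply by $2^{-1/4}$. The resulting family satisfies Eq.~\eqref{design}, because $1-A_i=(1+S_i)/2$.

\paragraph{Operations on tensor trains.}
For two trains $\cY,\cZ$ and single-mode operators $O_i$, the number $\ip\cY{(\bigotimes_iO_i)\cZ}$ is computed in polynomial time by contracting the modes from left to right. Widths add under sums. They multiply under tensor products on complementary sets of modes, even if the sets are interleaved. Contracting modes with vectors does not increase the width.

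The tensor $\cY\otimes\cY$, with the two copies of each mode merged, is a train of width $b^2$. Hence $Z(\phi)$, $m_I$ and the matrices $\rho_{\{i\}}(\phi)$ are computable in polynomial time. To sample from $\mu_I$, choose the vectors $g_i$ one at a time. If they have been fixed for $i\in J\subset I^c$, the total mass of all completions is
\[
\Big\langle\cY\otimes\cY,\ \prod_{i\in J}(g_ig_i^*\otimes g_ig_i^*)\prod_{i\in I^c\setminus J}(1-A_i)\ \cY\otimes\cY\Big\rangle.
\]
This has the form above, so all conditional probabilities are computable. The coefficients in Theorem~\ref{split} depend only on the masses, the Gram matrices of the samples and the numbers $\ip{\phi_u\otimes\phi'_v}\cT$. The projections in Theorem~\ref{noisy} are also computed from inner products.

Applying $C_\chi$ multiplies the width by at most $2^t$. Indeed, while reading the modes in order, it suffices to record the set of colors for which a factor $Q_i$ has been used. The space $V_j$ has an orthonormal basis of at most $n$ rank-one tensors $f_u$. The Gram matrix of the $j$-th unfolding of $\cY'=C_\chi\cY$ has entries $\ip{\cY'}{f_vf_u^*\cY'}$, and $f_vf_u^*$ is a product of single-mode operators. This gives the singular vectors used in Theorems~\ref{noiseless} and \ref{rankone} in time $\poly(n,2^t)$. Finally, each $w_j\in V_j$ is a train of width at most $2$ on $I_j$. So $w_1\otimes\ldots\otimes w_t$ has width at most $2^t$, as does any tensor obtained from it by replacing some $w_j$ by rank-one tensors. Their inner products with the other trains therefore take time $\poly(n,2^t)$.

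\end{document}
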